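\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\src}{\mathsf s}
\newcommand{\snk}{\mathsf t}
\newcommand{\out}{\operatorname{out}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Logarithmically Many End-to-End Probes Match Link-Level Feedback:\\
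Near-Optimal Multi-Probe Regret for Online Shortest Paths\\ in Every Directed Acyclic Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online shortest paths in a directed acyclic graph (DAG) $G=(V,E)$ when the learner sends $k$ packets per round. All packets face the same adversarial edge losses, and only their end-to-end losses are observed. Averaging $k$ independent estimates improves the regret by a factor of $\sqrt k$. We show that the cost of not seeing individual edges in fact decays \emph{exponentially} in $k$. For every DAG, every $k$, and every horizon $T\ge D^3$, the minimax regret per packet against adaptive adversaries is
\[
\tilde\Theta\Big(\big(2^{-k/2}\,\Phi+\sqrt{D/k}+\sqrt{\log|\X|}\big)\sqrt T\Big).
\]
Here $\X$ is the set of paths, $D\le|E|$ is its dimension, and $\Phi\le\sqrt{D\log|\X|}$ is the value of an explicit concave program over flows. An efficient algorithm attains this bound with high probability.

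Consequently, $\log\log|\X|\le\log|E|$ packets per round make end-to-end feedback as good as seeing the loss of every traversed edge. These packets \emph{together} incur regret $\tO(\sqrt{|E|T})$, whereas a single packet can be forced to incur $\tilde\Omega(\sqrt{|E|T\log|\X|})$. We also show that general combinatorial action sets admit no such gain.
\end{abstract}

\section{Introduction}

In online routing, a learner repeatedly chooses a path through a network while an adversary chooses the losses of the links. The learner's regret is its total loss minus that of the best fixed path. How small the regret can be depends on what the learner observes. Let the network be a DAG $G=(V,E)$ with path set $\X$, and let every path have loss in $[-1,1]$. If all edge losses are revealed, the optimal regret over $T$ rounds is $\tilde\Theta(\sqrt{T\log|\X|})$ \cite{fan}.

The interior of a network is often hidden from its users, so Awerbuch and Kleinberg \cite{ak} studied \emph{bandit} feedback, where only the end-to-end loss of the chosen path is seen. Later work reduced their $T^{2/3}$ rate to $\mathcal O(\sqrt{|E|T\log|\X|})$ \cite{dhk,bck,zl}. Maiti, Fan, Jamieson, Ratliff and Farina \cite{maiti} attained this rate, up to logarithms, efficiently and with high probability against adaptive adversaries. They showed that it is nearly tight on some DAGs, and asked for tight bounds for each fixed action set.

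This rate multiplies two costs: the number $|E|$ of unknowns, and the description length $\log|\X|$ of a path, which can itself be of order $|E|$. The second cost comes from not knowing which edge caused the loss. If the learner sees the loss of each edge it traverses, which is called \emph{semi-bandit} feedback, then regret $\tO(\sqrt{|E|T})$ is attainable for nonnegative losses \cite{wl}.

A sender often has several packets in flight, all exposed to the same state of the network. The standard use of $k$ observations is to average $k$ independent estimates, which divides the regret by $\sqrt k$. This is optimal for multi-armed bandits \cite{seldin} and for zeroth-order optimization in Euclidean space \cite{duchi}. At that rate it takes about $\log|\X|$ packets, possibly as many as there are edges, to make up for the missing link-level information. This leads to the following question:
\begin{quote}
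\emph{How does the optimal regret on a given DAG depend on the number of end-to-end observations per round, and how many are needed before seeing individual links stops helping?}
\end{quote}

\subsection{Contributions and Techniques}

We answer this question for every DAG and every number $k$ of packets, which we call \emph{probes}. Let $D=|E|-|V|+1$. For a unit flow $x$, write $x_e$ and $x_v$ for the flow through an edge and a vertex. Define
\begin{equation}\label{eq:C}
\Phi:=\max_{x}\Big(\sum_{e\in E}\sqrt{x_e}-\sum_{v\ne\text{sink}}\sqrt{x_v}\Big),
\qquad
\mathcal C_k(G):=2^{-k/2}\,\Phi+\sqrt{D/k}+\sqrt{\log|\X|}.
\end{equation}
For $T\ge D^3$, the minimax regret per probe is $\mathcal C_k(G)\sqrt T$, up to polylogarithmic factors that do not depend on $k$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Table~\ref{tab:main} compares this with earlier bounds.

Each term belongs to one kind of feedback. The last is the regret under full information. The last two give the regret under semi-bandit feedback. The first is the price of end-to-end feedback, and it is absorbed by the second once $k\ge\log\log|\X|$. On graphs where the single-probe bound is tight, sending logarithmically many packets therefore incurs polynomially \emph{less total regret} than sending one. This is a property of DAGs: there are subsets of $\{0,1\}^d$ on which polylogarithmically many probes still incur regret $\tilde\Omega(d\sqrt T)$ (Proposition~\ref{prop:sep}).

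\begin{table}[t]
\centering\small
\begin{tabular}{lclc}
\toprule
\textbf{Reference}&\textbf{Probes}&\textbf{Regret per probe}&\textbf{Tight on every DAG}\\
\midrule
\cite{bck,zl,maiti}&$1$&$\sqrt{|E|T\log|\X|}$&no\\
Independent probes, cf.\ \cite{ito20}&$k$&$\sqrt{(1+|E|/k)\,T\log|\X|}$&no\\
\midrule
\textbf{This paper}&$k$&$\big(2^{-k/2}\Phi+\sqrt{D/k}+\sqrt{\log|\X|}\big)\sqrt T$&yes\\
\textbf{This paper}&$\lceil\log|E|\rceil$&$\sqrt{DT}$&yes\\
\bottomrule
\end{tabular}
\caption{Regret under end-to-end feedback, up to logarithmic factors. Our bounds are shown for $T\ge D^3$. They are attained efficiently and with high probability against adaptive adversaries.}\label{tab:main}
\end{table}

The algorithm is built in three steps. First, we estimate a bounded linear function on the hypercube from $k$ of its values. The estimate is exactly unbiased, and its variance in a coordinate is roughly the size of that coordinate plus $2^{-k}$. It uses subsampling and random signs, as sketching algorithms do \cite{ccf,iw,ako}, and removes the bias by randomized telescoping \cite{rg}. Telescoping over a sliding window of measurements is what gives the sharp base $2$.

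Second, we cover an arbitrary DAG by random hypercubes. We sample two paths that are forced to meet at regularly spaced depths, so that their segments can be exchanged freely. A martingale decomposition shows that logarithmically many spacings recover the mean of the single-probe estimator of \cite{maiti}. A level-one inequality controls the part of the variance that does not decay like $2^{-k}$.

Third, we run follow-the-regularized-leader (FTRL) with one regularizer for each term of $\mathcal C_k(G)$, after applying the centroid construction of \cite{maiti} twice, with two different spanning trees. The matching lower bound places the losses on a random cut and uses the fact that the feedback then consists of only $k$ bits. Appendix~\ref{app:related} discusses further related work.

\section{Preliminaries}

Let $G=(V,E)$ be a DAG without parallel edges, with source $\src$ and sink $\snk$. We assume that every vertex lies on an $\src$--$\snk$ path and that there are at least two such paths. We identify these paths with their edge indicator vectors, which form the set $\X\subseteq\{0,1\}^E$. An edge $e$ has tail $e^-$ and head $e^+$, and $\out(v)$ is the set of edges leaving $v$. A \emph{flow} is a point $x\in\co(\X)$, and $x_v:=\sum_{e\in\out(v)}x_e$ for $v\ne\snk$.

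In round $t$, the adversary chooses $y_t\in\R^E$ as a possibly random function of the past. At the same time, the learner chooses paths $P_t^1,\dots,P_t^k\in\X$. It then observes the $k$ numbers $\ip{P_t^i}{y_t}$. Under semi-bandit feedback it would observe $y_{t,e}$ for each edge $e$ on these paths. Every probe counts toward the regret:
\[
\mathrm{Regret}(T):=\sum_{t=1}^T\frac1k\sum_{i=1}^k\ip{P_t^i}{y_t}-\min_{u\in\X}\sum_{t=1}^T\ip{u}{y_t}.
\]
We use the same normalization as \cite{maiti}, whose setting is the case $k=1$.

\begin{assumption}\label{ass}
Every loss vector $y$ satisfies $|\ip uy|\le1$ for all $u\in\X$.
\end{assumption}

\paragraph{General notations.} The base of $\log$ is $2$. The symbols $\tO,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors in $|E|$, $T$ and $1/\delta$. An algorithm is \emph{efficient} if each round takes $\mathrm{poly}(|E|,k,\log(T/\delta))$ arithmetic operations. We write
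\[
\phi(x):=\sum_{v\ne\snk}\Big(\sum_{e\in\out(v)}\sqrt{x_e}-\sqrt{x_v}\Big),
\qquad
\Psi(G):=\max_{x\in\co(\X)}\sum_{e}\sqrt{x_e}.
\]
Thus $\Phi=\max\phi$, and each vertex contributes a nonnegative term to $\phi$. An \emph{in-tree} contains one outgoing edge of each vertex other than $\snk$. It is a spanning tree, and it omits exactly $D$ edges.

\begin{lemma}\label{lem:basic}
Some in-tree contains all but at most $\log|\X|$ edges of every path. Moreover, $\log|\X|\le D$ and $\sqrt2-1\le\Phi\le\sqrt{D\log|\X|}$.
\end{lemma}
\begin{proof}
Following \cite{maiti}, let $S$ contain at each vertex the edge whose head has the most paths to $\snk$. Any other edge at least halves the number of remaining paths, which proves the first claim. A path is determined by its edges outside $S$, so $|\X|\le2^D$. By Cauchy--Schwarz, $\phi(x)\le\sum_{e\notin S}\sqrt{x_e}\le\sqrt{D\log|\X|}$. For the average of two distinct paths, the vertex where they first split contributes $\sqrt2-1$.
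\end{proof}

\paragraph{Markov paths.} Given a flow $x$ with positive coordinates, put $\pi_e:=x_e/x_{e^-}$. The \emph{Markov path} $P$ starts at $\src$ and leaves each vertex along $e$ with probability $\pi_e$, so $\E P=x$. Define
\[
Z_e:=\ind[e\in P]-\pi_e\ind[e^-\in P],
\qquad
A_e:=\frac{\E[\ip Py\,Z_e]}{x_e}.
\]
Then $\E Z_e=0$, $\E Z_e^2\le x_e$, and $\sum_{e\in\out(v)}Z_e=0$ for each $v$. The vector with entries $\ip PyZ_e/x_e$ is the estimator of \cite{maiti}, in the form given by Ito et al.\ \cite{ito25}. The identity in part (a) below is theirs. Part (b) is an analogue of the level-one inequality on the cube \cite{tal}.

\begin{lemma}\label{lem:markov}
(a) For every flow $u$ we have $\ip uA=\ip{u-x}{y}$. Moreover, $\sum_ex_eA_e^2\le1$.

(b) For every event $\mathcal E$ of positive probability, $\|\E[Z\mid\mathcal E]\|_2^2\le\ln(1/\PP[\mathcal E])$.
\end{lemma}
\begin{proof}
(a) Let $W(v)$ be the expected loss of the walk from $v$ to $\snk$. By the Markov property,
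\[
A_e=\E[\ip Py\mid e\in P]-\E[\ip Py\mid e^-\in P]=y_e+W(e^+)-W(e^-).
\]
Along a path $u$, this telescopes to $\ip uy-W(\src)=\ip{u-x}y$. The values $A_e$ along $P$ are martingale differences, so $\sum_ex_eA_e^2=\operatorname{Var}\ip Py\le1$.

(b) Fix $r\in\R^E$ and reveal the choices at the vertices in topological order. The contribution of $v$ to $\ip rZ$ has conditional mean zero, and it lies in an interval of length at most $(2\sum_{e\in\out(v)}r_e^2)^{1/2}$. Hoeffding's lemma gives $\E\exp\ip rZ\le\exp(\|r\|_2^2/4)$. With $\zeta=\E[Z\mid\mathcal E]$, Jensen's inequality gives $\PP[\mathcal E]\exp\ip r\zeta\le\exp(\|r\|_2^2/4)$. Now take $r=2\zeta$.
\end{proof}

\section{Algorithm for Online Shortest Paths with Multiple Probes}

We construct the estimator on the hypercube in Section~\ref{sec:cube} and extend it to all DAGs in Section~\ref{sec:dag}. Section~\ref{sec:regret} derives the regret bound.

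\subsection{The Case of the Hypercube}\label{sec:cube}

Suppose that $\theta\in\R^n$ has one nonzero coordinate and that we measure $\ip\theta\varepsilon$ for $w$ random sign vectors $\varepsilon$. A wrong coordinate is consistent with all of the outcomes with probability $2^{1-w}$. The next lemma extends this observation to the whole $\ell_1$ ball, without bias.

\begin{lemma}\label{lem:cube}
Let $j\ge0$ and $w\ge1$ be integers, $n=2^j$, and $M=jw+1$. Let $g(z)=c+\ip\theta z$ be an unknown function on $\{\pm1\}^n$ with $\|\theta\|_1\le1$. From the values of $g$ at $w+4$ points, drawn from a distribution that does not depend on $g$, one can compute $\hat\theta$ such that for every $i$,
\[
\E\hat\theta_i=\theta_i,\qquad
\E\hat\theta_i^2\le8M^2\big(|\theta_i|+2^{1-w}\big),\qquad
|\hat\theta_i|\le2Mn .
\]
\end{lemma}
\begin{proof}
\emph{Construction.} Order the coordinates uniformly at random. For $0\le r\le j$, let $S_r$ consist of the first $n2^{-r}$ of them. For $b=1,\dots,(j+1)w$, let $r_b=\lceil b/w\rceil-1$, draw an independent uniform $\varepsilon_b\in\{\pm1\}^n$, and define the measurement
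\[
\mu_b:=\sum_{l\in S_{r_b}}\varepsilon_{b,l}\,\theta_l .
\]
For $a=1,\dots,M$, consider the smallest interval containing the $w$ numbers $\varepsilon_{b,i}\mu_b$ with $a\le b<a+w$. Let $Y_{a,i}$ be the point of this interval closest to zero. Put $Y_{0,i}=0$ and $r(a)=r_{a+w-1}$. Draw $a$ uniformly from $\{1,\dots,M\}$ and output
\[
\hat\theta_i:=M\,2^{r(a)}\,\ind[i\in S_{r(a)}]\,(Y_{a,i}-Y_{a-1,i}).
\]
Since $|Y_{a,i}|\le1$, we have $|\hat\theta_i|\le2Mn$.

\emph{Queries.} The output uses at most $w+1$ consecutive measurements, and these involve at most two of the sets $S_r$. Let $z_b$ equal $\varepsilon_b$ on $S_{r_b}$ and $1$ elsewhere. Let $z^{(r)}$ equal $-1$ on $S_r$ and $1$ elsewhere. Then $\mu_b=g(z_b)-\frac12\big(g(1,\dots,1)+g(z^{(r_b)})\big)$, so $w+4$ queries suffice.

\emph{Mean.} Let $\E_i$ denote expectation given $S_j=\{i\}$. The event $i\in S_r$ has probability $2^{-r}$, and given this event $(S_0,\dots,S_r)$ has the same law as under $\E_i$. Therefore
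\[
\E\hat\theta_i=\sum_{a=1}^M\E_i[Y_{a,i}-Y_{a-1,i}]=\E_iY_{M,i},
\qquad
\E\hat\theta_i^2=M\sum_{a=1}^M2^{r(a)}\,\E_i(Y_{a,i}-Y_{a-1,i})^2 .
\]
The last window uses only $S_j=\{i\}$, so $Y_{M,i}=\theta_i$.

\emph{Second moment.} Under $\E_i$, write $\varepsilon_{b,i}\mu_b=\theta_i+N_b$. Given the sets, the $N_b$ are independent and symmetric. Call a window \emph{bad} if its $N_b$ are all positive or all negative. Given the sets, this has probability at most $2^{1-w}$. If a window is not bad, its interval contains $\theta_i$, so its value $Y$ lies between $0$ and $\theta_i$. In particular, $\E_iY_{1,i}^2\le|\theta_i|+2^{1-w}$, which handles $a=1$ because $r(1)=0$.

For $a\ge2$, let $H=\sum_{l\in S_{r(a)-1}\setminus\{i\}}|\theta_l|$. Then $H\le1$ and $\E_iH\le2^{1-r(a)}$. All $N_b$ in windows $a-1$ and $a$ satisfy $|N_b|\le H$. Hence both $Y=Y_{a-1,i}$ and $Y=Y_{a,i}$ satisfy $|Y-\theta_i|\le H$, and
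\[
\E_i(Y-\theta_i)^2\le\E_i\big[H|\theta_i|+2^{1-w}H^2\big]\le2^{1-r(a)}\big(|\theta_i|+2^{1-w}\big).
\]
Thus $2^{r(a)}\E_i(Y_{a,i}-Y_{a-1,i})^2\le8(|\theta_i|+2^{1-w})$. Summing over $a$ completes the proof.
\end{proof}

\subsection{Extending the Estimator to Arbitrary DAGs}\label{sec:dag}

We first state what the algorithm needs from an estimator.

\begin{definition}\label{def:est}
An \emph{$(\alpha,\beta,B)$-estimator} takes a positive flow $x$, draws $k$ paths each of mean $x$, and computes a vector $\hat y\in\R^E$ from their losses. For every $y$ satisfying Assumption~\ref{ass} and every edge $e$, it guarantees
\[
\E\hat y=A,\qquad \ip x{\hat y}=0,\qquad |x_e\hat y_e|\le B,\qquad
\E\hat y_e^2\le A_e^2+\frac{\alpha}{x_e}+\frac{\beta_e}{x_e^2}.
\]
Here the numbers $\beta_e\ge0$ may depend on $x$ and $y$, and they satisfy $\sum_e\beta_e\le\beta$.
\end{definition}

The single-probe estimator $\ip PyZ_e/x_e$ has parameters $(1,0,1)$. Additional probes make $\alpha$ decay exponentially.

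\begin{lemma}\label{lem:est}
If the longest path of $G$ has $K$ edges, there is an efficient $(\alpha,\beta,B)$-estimator with
\[
\alpha=\tO\Big(2^{-k}+\frac1{kK}\Big),\qquad\beta=\tO\Big(\frac1k\Big),\qquad B=\tO(K).
\]
\end{lemma}
\begin{proof}
For $k\le4$, use the single-probe estimator. Otherwise let $h=\lceil\log(K+1)\rceil$, so that $K<2^h\le2K$, and let $w=\min\{k-4,h\}$. We first build an estimator from $w+4$ probes.

\emph{Blocks.} The \emph{rank} of $v\ne\snk$ is the length of the longest path from $\src$ to $v$, and the rank of $\snk$ is $2^h$. Ranks increase strictly along edges. For $0\le a\le2^h$, let $P[a]$ be the first vertex of rank at least $a$ on the Markov path $P$. This sequence is a Markov chain: it stays put if $P[a]$ has rank above $a$, and otherwise it follows one random edge.

Let $\G_j$ be generated by the $P[a]$ with $a$ divisible by $2^{h-j}$. Then $\G_0$ is trivial and $\G_h$ determines $P$. For $j<h$, the multiples of $2^{h-j}$ divide $[0,2^h)$ into $2^j$ \emph{blocks} $I=[a,b)$. Let $E_I$ consist of the edges whose tail has rank in $I$, and let a subscript $I$ denote restriction to $E_I$. The segment $P_I$ is the possibly empty subpath from $P[a]$ to $P[b]$, and it determines $Z_I$. Given $\G_j$, the segments are independent. Define
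\[
\zeta_I(P):=\E\big[Z_I\,\big|\,P[a],\,P[\tfrac{a+b}2],\,P[b]\big]=\E[Z_I\mid\G_{j+1}].
\]

\emph{Construction.} Draw $j$ uniformly from $\{0,\dots,h-1\}$. Draw $P$, and then draw a copy $P'$ that is conditionally independent of $P$ given $\G_j$. For $z\in\{\pm1\}^{2^j}$, let $P^z$ use the segment $P_I$ if $z_I=1$, and $P'_I$ otherwise. For each fixed $z$, this is a path with the same law as $P$. Its loss is
\[
\ip{P^z}y=c+\ip\theta z,\qquad\text{where }\theta_I=\tfrac12\ip{P_I-P'_I}{y_I}
\]
and $c$ does not depend on $z$. These losses lie in $[-1,1]$, so $\|\theta\|_1\le1$. Apply Lemma~\ref{lem:cube} with fresh randomness, using the paths $P^z$ as probes. Here $M\le h^2$. Define $\xi\in\R^E$ by $\xi_I=\zeta_I(P)-\zeta_I(P')$, and output
\[
\hat y_e:=\frac{h\,\hat\theta_I\,\xi_e}{x_e}\qquad(e\in E_I).
\]
Sampling $P'$ and computing $\zeta_I$ are standard forward--backward computations. The entries of $\xi$ sum to zero on each $\out(v)$, so $\ip x{\hat y}=0$. Also $|\xi_e|\le1$ and $2^j\le K$, so $|x_e\hat y_e|\le2h^3K$.

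\emph{Mean.} Fix $e$ and let $\Delta_j=\E[Z_e\mid\G_{j+1}]-\E[Z_e\mid\G_j]$, so that $\sum_j\Delta_j=Z_e$. Write $\E^j$ for expectation when $j$ is drawn, and let $I$ be the block containing $e$. Given $\G_j$, the segments $P_I$ and $P_I'$ are independent and identically distributed, and $\Delta_j$ is a centered function of $P_I$. Hence
\[
\E^j[\theta_I\xi_e]=\E[\ip{P_I}{y_I}\Delta_j]=\E[\ip Py\Delta_j],
\qquad \E^j\xi_e^2=2\,\E\Delta_j^2 .
\]
The second equality holds because the other segments are conditionally independent of $\Delta_j$. Summing over $j$ gives $\E\hat y_e=A_e$ and $\sum_j\E^j\xi_e^2=2\E Z_e^2\le2x_e$.

\emph{Second moment.} Lemma~\ref{lem:cube} now gives
\[
\E\hat y_e^2\le\frac{8h^5}{x_e^2}\sum_j\E^j\big[(|\theta_I|+2^{1-w})\xi_e^2\big]
\le\frac{32h^52^{-w}}{x_e}+\frac{\beta_e}{x_e^2},
\qquad \beta_e:=8h^5\sum_j\E^j\big[|\theta_I|\xi_e^2\big].
\]
Since $\|\theta\|_1\le1$, we have $\sum_e\beta_e\le8h^5\sum_j\E^j\max_I\|\xi_I\|_2^2$. Let $p_I$ be the probability of the realized triple of vertices that defines $\zeta_I(P)$. Lemma~\ref{lem:markov}(b) gives $\|\zeta_I(P)\|_2^2\le\ln(1/p_I)$, however long the block is. Moreover, $\E[1/p_I]\le|V|^3$, and there are at most $|V|$ blocks. By Jensen's inequality,
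\[
\E^j\max_I\|\xi_I\|_2^2\le4\,\E^j\max_I\ln\frac1{p_I}\le4\ln\E^j\sum_I\frac1{p_I}\le16\ln|V|.
\]
Therefore $\sum_e\beta_e\le128h^6\ln|V|$.

\emph{Averaging.} Average $q=\lfloor k/(w+4)\rfloor$ independent copies of this estimator, and send any spare probes along Markov paths. The average has mean $A$ and variance smaller by a factor $q\ge\max\{1,k/(10h)\}$. Since $2^{-w}\le2^{4-k}+1/K$, the stated parameters follow.
\end{proof}

\subsection{Achieving the Optimal Regret on Every DAG}\label{sec:regret}

The second moment in Definition~\ref{def:est} has three terms. We control them with the Shannon entropy, the Tsallis-$1/2$ entropy and the log-barrier, respectively. Appendix~\ref{app:ftrl} gives the algorithm and proves the following guarantee.

\begin{lemma}\label{lem:ftrl}
Suppose that all paths of $G$ have at most $K$ edges, and that an efficient $(\alpha,\beta,B)$-estimator is given. Then an efficient algorithm guarantees, against any adaptive adversary and with probability at least $1-\delta$,
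\[
\mathrm{Regret}(T)=\tO\Big(\sqrt{KT}+\Psi(G)\sqrt{\alpha T}+\sqrt{\beta|E|T}+B|E|\Big).
\]
\end{lemma}

The quantities $K$, $\Psi(G)$ and $|E|$ can be much larger than $\log|\X|$, $\Phi$ and $D$. The next lemma, proved in Appendix~\ref{app:graph}, closes all three gaps at once.

\begin{lemma}\label{lem:graph}
One can efficiently construct a DAG $G^\dagger$ whose edges stand for subpaths of $G$, such that concatenation is a bijection from its source--sink paths to $\X$. The graph $G^\dagger$ has $\tO(D)$ edges, its paths have at most $3\log|\X|+2$ edges, and $\Psi(G^\dagger)=\tO(\Phi)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
For every DAG, every $k,T\ge1$ and every $\delta\in(0,1)$, an efficient algorithm guarantees, against any adaptive adversary and with probability at least $1-\delta$,
\[
\mathrm{Regret}(T)=\tO\big(\mathcal C_k(G)\sqrt T+D\log|\X|\big).
\]
\end{theorem}
\begin{proof}
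Give each edge of $G^\dagger$ the loss of its subpath. Corresponding paths then have equal losses, so it suffices to play on $G^\dagger=(V^\dagger,E^\dagger)$. Apply Lemmas~\ref{lem:est} and~\ref{lem:ftrl} there, with $K=\mathcal O(\log|\X|)$ its longest path length. Cauchy--Schwarz gives $\Psi(G^\dagger)\le\sqrt{K|E^\dagger|}$, so
\[
\Psi(G^\dagger)\sqrt\alpha=\tO\Big(2^{-k/2}\Psi(G^\dagger)+\sqrt{|E^\dagger|/k}\Big)=\tO\big(2^{-k/2}\Phi+\sqrt{D/k}\big).
\]
Finally, $\beta|E^\dagger|=\tO(D/k)$ and $B|E^\dagger|=\tO(D\log|\X|)$.
\end{proof}

Appendix~\ref{app:lower} proves a matching lower bound on each individual graph.

\begin{theorem}\label{thm:lower}
For every DAG, every $k\ge1$ and every $T\ge D^2$, each algorithm has expected regret
\[
\Omega\big(\mathcal C_k(G)\sqrt T/\log^{7/2}|E|\big)
\]
against some adaptive adversary. Under semi-bandit feedback, the same bound holds with the term $2^{-k/2}\Phi$ removed.
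\end{theorem}

\begin{corollary}\label{cor:main}
For every DAG, every $k$ and every $T\ge D^3$, the minimax expected regret is $\tilde\Theta(\mathcal C_k(G)\sqrt T)$. If $k\ge\log\log|\X|$, it is $\tilde\Theta\big(\sqrt{T(D/k+\log|\X|)}\big)$ under both end-to-end and semi-bandit feedback.
\end{corollary}
\begin{proof}
Take $\delta=1/(2T)$. By Lemma~\ref{lem:basic}, $D\log|\X|\le\sqrt{T\log|\X|}$. If $k\ge k_0:=\log\log|\X|$, the same lemma gives $2^{-k}\Phi^2\le2^{k_0-k}D\le(k_0+1)D/k$, and $k_0\le\log|E|$.
\end{proof}

\section{Applications}

Several decision sets are represented as DAGs in \cite{maiti}. Table~\ref{tab:app} shows the effect of logarithmically many probes on them.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Decision set}&\textbf{One probe \cite{maiti}}&\textbf{Logarithmically many probes}\\
\midrule
Hypercube $\{0,1\}^d$&$d\sqrt T$&$\sqrt{dT}$\\
Multi-task bandits, $d_i$ arms in task $i$&$\sum_i\sqrt{d_iT}$&$\sqrt{T\sum_id_i}$\\
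Extensive-form games&$\sqrt{|\mathcal Z|T\log N}$&$\sqrt{|\mathcal Z|T}$\\
\bottomrule
\end{tabular}
\caption{High-probability regret of efficient algorithms, up to logarithmic factors and terms independent of $T$. The last column also bounds the sum of the regrets of all probes. The game has terminal nodes $\mathcal Z$ and $N$ pure strategies.}\label{tab:app}
\end{table}

\begin{itemize}
\item \emph{Hypercube.} The graph is a chain of $d$ binary choices, so $D=\log|\X|=d$ and $\Phi=(\sqrt2-1)d$. The minimax regret is $\tilde\Theta((d2^{-k/2}+\sqrt d)\sqrt T)$. Thus $\log d$ probes match full information.

\item \emph{Multi-task bandits.} Here $D=\sum_i(d_i-1)$ and $\Phi=\sum_i(\sqrt{d_i}-1)$. With $m$ tasks of equal size, the regret falls by a factor of $\sqrt m$.

\item \emph{Extensive-form games.} The graph has $\mathcal O(|\mathcal Z|)$ edges. A probe replays the game against the same choices of the adversary and reveals only the final payoff. With $\mathcal O(\log|\mathcal Z|)$ replays, the regret has the square-root dependence on game size that is known when trajectories are observed \cite{fiegel}.

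\item \emph{One packet in a slowly changing network.} Consider the usual single-probe game, and suppose that the adversary fixes one loss vector for each consecutive block of $\lceil\log|E|\rceil$ rounds. Treating each block as one round gives regret $\tO(\sqrt{DT}+D\log|\X|)$.
\end{itemize}

Our estimator relies on exchanging segments between paths. The next result, proved in Appendix~\ref{app:sep}, shows that some structure of this kind is necessary.

\begin{proposition}\label{prop:sep}
For all $k,n\ge1$, there is a set $\X\subseteq\{0,1\}^d$ with $d=\mathcal O(k^3n)$ and $|\X|=2^n$ that has the following property. For $T\ge n^2$, every $k$-probe algorithm has expected regret at least $n\sqrt{T/k}/\mathrm{polylog}(2kT)$ against some i.i.d.\ losses satisfying Assumption~\ref{ass}.
\end{proposition}

For $k=\lceil\log^2n\rceil$ and large $n$, this lower bound is $\tilde\Omega(d\sqrt T)$. With the same number of probes, every DAG with $d$ edges has regret $\tO(\sqrt{dT})$ once $T\ge d^3$.

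\section{Conclusion and Future Work}

We determined the minimax regret of online shortest paths for every DAG and every number of end-to-end probes, up to logarithmic factors and for $T\ge D^3$. The price of not seeing individual links decays as $2^{-k/2}$, and logarithmically many probes remove it.

Three questions remain. First, can the additive term $D\log|\X|$ and the logarithmic factors be removed? They limit what our bounds say about short horizons and about a constant number of probes. Second, our lower bound for general graphs uses an adaptive adversary, although i.i.d.\ losses suffice on the hypercube. For which other graphs do they suffice? Third, which action sets beyond DAGs, such as matroid bases or matchings, gain exponentially from additional probes?

\begin{thebibliography}{99}\small
\bibitem{act} J.~Acharya, C.~Canonne, H.~Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. \emph{IEEE Trans.\ Inf.\ Theory}, 2020.
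\bibitem{adx} A.~Agarwal, O.~Dekel, L.~Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. \emph{COLT}, 2010.
\bibitem{ako} A.~Andoni, R.~Krauthgamer, K.~Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem{ak} B.~Awerbuch, R.~Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. \emph{STOC}, 2004.
\bibitem{bcc} F.~Bacchiocchi, T.~Cesari, R.~Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
\bibitem{bho} L.~P.~Barnes, Y.~Han, A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{JMLR}, 2020.
\bibitem{bhaskara} A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, K.~Munagala. Online learning and bandits with queried hints. \emph{ITCS}, 2023.
\bibitem{bck} S.~Bubeck, N.~Cesa-Bianchi, S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
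\bibitem{cgm} N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour. Delay and cooperation in nonstochastic bandits. \emph{JMLR}, 2019.
\bibitem{ccf} M.~Charikar, K.~Chen, M.~Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem{cklms} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, G.~Simonyi. Entropy splitting for antiblocking corners and perfect graphs. \emph{Combinatorica}, 1990.
\bibitem{dhk} V.~Dani, T.~Hayes, S.~Kakade. The price of bandit information for online optimization. \emph{NIPS}, 2007.
\bibitem{digregorio} S.~Di Gregorio, A.~Gupta, S.~Leonardi, M.~Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.
\bibitem{duchi} J.~Duchi, M.~Jordan, M.~Wainwright, A.~Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. \emph{IEEE Trans.\ Inf.\ Theory}, 2015.
\bibitem{fan} Z.~Fan, A.~Maiti, K.~Jamieson, L.~J.~Ratliff, G.~Farina. On the universal near optimality of Hedge in combinatorial settings. \emph{NeurIPS}, 2025. arXiv:2510.17099.
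\bibitem{fiegel} C.~Fiegel, P.~M\'enard, T.~Kozuno, R.~Munos, V.~Perchet, M.~Valko. Adapting to game trees in zero-sum imperfect information games. \emph{ICML}, 2023.
\bibitem{fgmz} D.~Foster, C.~Gentile, M.~Mohri, J.~Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem{iw} P.~Indyk, D.~Woodruff. Optimal approximations of the frequency moments of data streams. \emph{STOC}, 2005.
\bibitem{ito20} S.~Ito, D.~Hatano, H.~Sumita, K.~Takemura, T.~Fukunaga, N.~Kakimura, K.~Kawarabayashi. Delay and cooperation in nonstochastic linear bandits. \emph{NeurIPS}, 2020.
\bibitem{ito25} S.~Ito, K.~Jamieson, H.~Luo, A.~Maiti, T.~Tsuchiya. Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. \emph{NeurIPS}, 2025. arXiv:2510.17103.
\bibitem{ls} T.~Lattimore, C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
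\bibitem{lee} C.-W.~Lee, H.~Luo, C.-Y.~Wei, M.~Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.
\bibitem{maiti} A.~Maiti, Z.~Fan, K.~Jamieson, L.~J.~Ratliff, G.~Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv, April 2025.
\bibitem{neu} G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NIPS}, 2015.
\bibitem{rg} C.-H.~Rhee, P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 2015.
\bibitem{seldin} Y.~Seldin, P.~Bartlett, K.~Crammer, Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. \emph{ICML}, 2014.
\bibitem{tal} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica}, 1996.
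\bibitem{wang} Y.~Wang, S.~Du, S.~Balakrishnan, A.~Singh. Stochastic zeroth-order optimization in high dimensions. \emph{AISTATS}, 2018.
\bibitem{wl} C.-Y.~Wei, H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem{zl} J.~Zimmert, T.~Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{Related Works}\label{app:related}

\paragraph{One probe per round.} After \cite{maiti}, Ito et al.\ \cite{ito25} obtained best-of-both-worlds bounds on DAGs and Markov decision processes, using Tsallis and log-barrier regularizers. Fan et al.\ \cite{fan} determined the full-information regret of every combinatorial set up to a logarithmic factor. Bacchiocchi, Cesari and Colomboni \cite{bcc} resolved the question of \cite{maiti} on $m$-sets. Their lower bound withdraws an item's bonus once it has been played often, and we use this device in Appendix~\ref{app:lower}.

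\paragraph{Several observations per round.} Multi-point feedback was introduced for convex losses in \cite{adx}. The gains in \cite{duchi,seldin}, and those for cooperating agents in \cite{cgm,ito20}, are polynomial in the number of observations. Compressed sensing has been used in zeroth-order optimization under sparsity assumptions \cite{wang}. We assume no sparsity, and our probes must be actual paths. In another line of work the learner compares several actions and then plays the best \cite{bhaskara,digregorio}. Our learner commits to all probes in advance and pays their average loss.

\paragraph{Tools.} The corrections in Appendix~\ref{app:ftrl} combine the supermartingale argument behind implicit exploration \cite{neu} with a bonus for the running maximum of inverse probabilities, in the spirit of \cite{lee,fgmz,zl}. The factor $2^k$ in Lemma~\ref{lem:info} parallels information bounds for $k$-bit messages in distributed estimation \cite{act,bho}. The pairing of flows and cuts in Lemma~\ref{lem:flows} is related to entropy splitting \cite{cklms} and to Kiefer--Wolfowitz optimal design.

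\section{FTRL with Three Regularizers: Proof of Lemma~\ref{lem:ftrl}}\label{app:ftrl}

\paragraph{The algorithm.} Write $m=|E|$, $\Psi=\Psi(G)$ and $L=16\ln(9m^2T/\delta)$. Set
\[
a_0=\sqrt{T/K},\qquad a_1=\sqrt{\alpha T},\qquad a_2=\sqrt{\beta T/m}+8LB,\qquad \Xi=a_0K+a_1\Psi+a_2m .
\]
The regularizer is $F(x)=\sum_e\psi(x_e)$, where
\[
\psi(z)=a_0z\ln z-4a_1\sqrt z-a_2\ln z,
\qquad
\kappa(z):=z\psi''(z)=a_0+\frac{a_1}{\sqrt z}+\frac{a_2}z .
\]
Let $x^\circ$ be the average of $m$ paths, one through each edge, and let $\mathcal K=(1-1/T)\co(\X)+x^\circ/T$. Points of $\mathcal K$ have coordinates in $[1/(mT),1]$, so $F$ varies by at most $L\Xi$ on $\mathcal K$. In round $t$:
\begin{enumerate}
\item Compute $x_t=\arg\min_{x\in\mathcal K}\big\{\sum_{s<t}\ip x{g_s}+F(x)\big\}$.
\item Run the estimator at $x_t$, play its $k$ paths, and obtain $\hat y_t$.
\item For each edge, let $\kappa_{t,e}=\kappa(x_{t,e})$ and $\kappa^*_{t,e}=\max_{s\le t}\kappa_{s,e}$, with $\kappa^*_{0,e}=0$. Let $\lambda_{t,e}$ be the integer power of two in $[L/\kappa_{t,e},2L/\kappa_{t,e})$. Set
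\[
b_{t,e}=\tfrac18(\kappa^*_{t,e}-\kappa^*_{t-1,e}),\qquad
g_{t,e}=\hat y_{t,e}-\lambda_{t,e}\hat y_{t,e}^2-b_{t,e}.
\]
\end{enumerate}
Since $a_2\ge8LB$, we have $|\hat y_{t,e}|\le\kappa_{t,e}/(8L)$. Consequently,
\begin{equation}\label{eq:small}
\lambda_{t,e}|\hat y_{t,e}|\le\tfrac14,\qquad 0\le b_{t,e}\le\tfrac18\kappa_{t,e},\qquad |g_{t,e}|\le\tfrac17\kappa_{t,e}.
\end{equation}
Let $\E_t$ condition on the past and on $y_t$. Put $A_t=\E_t\hat y_t$ and $Q_t=\sum_ex_{t,e}\hat y_{t,e}^2/\kappa_{t,e}$.

\paragraph{Step 1: stability.} Write $\mathcal D$ for Bregman divergence. The standard FTRL inequality \cite[Chapter~28]{ls} states that for all $u\in\mathcal K$,
\[
\sum_t\ip{x_t-u}{g_t}\le F(u)-F(x_1)+\sum_t\big(\ip{x_t-x_{t+1}}{g_t}-\mathcal D_F(x_{t+1},x_t)\big).
\]
If $|g|\le\kappa(z)/4$, then for every $z'>0$,
\[
(z-z')g-\mathcal D_\psi(z',z)\le2zg^2/\kappa(z).
\]
For $z'\le2z$ this follows from $\psi''\ge\psi''(z)/4$ on $(0,2z]$. For $z'\ge2z$, the derivative of the left side in $z'$ is at most $|g|-z\psi''(z)/4\le0$.

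By \eqref{eq:small}, the $t$-th stability term is therefore at most $7Q_t+\frac12\ip{x_t}{b_t}$. Also $\ip{x_t}{\hat y_t}=0$, so $\ip{x_t}{g_t}\ge-2LQ_t-\ip{x_t}{b_t}$. Together these give
\begin{equation}\label{eq:ftrl}
-\sum_t\ip u{g_t}\le L\Xi+(2L+7)\sum_tQ_t+\frac32\sum_t\ip{x_t}{b_t}.
\end{equation}

\paragraph{Step 2: the cost of the bonus.} The function $\kappa$ is decreasing. Hence, for $t\ge2$, the bonus $b_{t,e}$ is nonzero only when $x_{t,e}$ reaches a new minimum. It follows that
\[
8\sum_tx_{t,e}b_{t,e}\le x_{1,e}\kappa(x_{1,e})+\int_{1/(mT)}^{x_{1,e}}z|\kappa'(z)|\,dz
\le a_0x_{1,e}+2a_1\sqrt{x_{1,e}}+a_2\big(1+\ln(mT)\big).
\]
Summing over edges gives $\sum_t\ip{x_t}{b_t}\le L\Xi$.

\paragraph{Step 3: the variance.} Definition~\ref{def:est} and Lemma~\ref{lem:markov}(a) give
\[
\E_tQ_t\le\frac1{a_0}+\frac{\alpha\Psi}{a_1}+\frac\beta{a_2}\le\frac\Xi T .
\]
Moreover, $0\le Q_t\le\bar Q:=mB^2/a_2\le\Xi/L$. Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(Q_s-2\E_sQ_s)/\bar Q\big)$ is a supermartingale. Thus $\sum_tQ_t\le3\Xi$ with probability at least $1-\delta/3$.

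\paragraph{Step 4: the comparator.} Fix an edge $e$ and a possible value $\lambda$ of $\lambda_{t,e}$. There are at most $3m^2T$ such pairs. We have $e^{z-z^2}\le1+z$ for $|z|\le1/4$, and $\lambda_{t,e}$ is determined before round $t$. Therefore
\[
\exp\Big(\lambda\sum_{s\le t:\ \lambda_{s,e}=\lambda}\big(\hat y_{s,e}-\lambda\hat y_{s,e}^2-A_{s,e}\big)\Big)
\]
is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ the inner sum at time $T$ is at most $L/(16\lambda)$ for all pairs.

The values of $\lambda$ that occur for $e$ are powers of two, each at least $L/\kappa^*_{T,e}$. Their bounds add up to at most $\kappa^*_{T,e}/8=\sum_tb_{t,e}$. Hence $\sum_tg_{t,e}\le\sum_tA_{t,e}$ for every edge. By Lemma~\ref{lem:markov}(a), inequality \eqref{eq:ftrl}, and Steps 2 and 3, all $u\in\mathcal K$ simultaneously satisfy
\[
\sum_t\ip{x_t-u}{y_t}=-\sum_t\ip u{A_t}\le-\sum_t\ip u{g_t}=\mathcal O(L\Xi).
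\]
Moving the best path into $\mathcal K$ costs at most $2$. By Azuma's inequality, with probability at least $1-\delta/3$ the learner's loss exceeds $\sum_t\ip{x_t}{y_t}$ by at most $\sqrt{2T\ln(3/\delta)}$. The regret is therefore $\mathcal O(L\Xi)$, which is the claimed bound.

\paragraph{Efficiency.} It suffices to use a point of $\mathcal K$ whose coordinates are within a factor $1\pm1/(10T)$ of the exact minimizer. Then \eqref{eq:small} still gives $|g_{t,e}|\le\kappa/4$ at the exact minimizer. The stability bounds change by a constant factor, and each $\ip{x_t}{g_t}$ changes by $\mathcal O(\Xi/T)$. The ellipsoid method finds such a point efficiently, because $F$ is strongly convex and $\mathcal K$ is described by $\mathcal O(m)$ linear constraints. \qed

\section{DAGs: Additional Details}\label{app:graph}

\subsection{Two Extremal Flows}

Call an edge \emph{light} for a positive flow if $\pi_e\le1/2$. Each vertex has at most one outgoing edge that is not light, so there are at least $D$ light edges.

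\begin{lemma}\label{lem:flows}
Let $x^\Phi$ maximize $\phi$. Then $x^\Phi$ is positive. There is also a positive flow $x^D$ such that the following holds for both choices
\[
x=x^\Phi,\quad c_e=\frac{1-\sqrt{\pi_e}}{\Phi\sqrt{x_e}}
\qquad\text{and}\qquad
x=x^D,\quad c_e=\frac{1-\pi_e}{Dx_e}.
\]
Every $u\in\X$ has $\ip uc=1$, every edge has $x_e\ge1/(16D^2)$, and $\sum_{e\text{ light}}c_ex_e\ge1/4$.
\end{lemma}
\begin{proof}
If a flow is not positive, then some vertex with $x_v>0$ has an outgoing edge with zero flow. Mixing in an $\eta$ fraction of a positive flow raises the term of this vertex in $\phi$ by $\Omega(\sqrt\eta)$, and lowers each other term by $\mathcal O(\eta)$. So $x^\Phi$ is positive. The derivative of $\phi$ at $x^\Phi$ along $u-x^\Phi$ then vanishes. By Euler's identity, $\ip{\nabla\phi}u=\ip{\nabla\phi}{x^\Phi}=\Phi/2$. Since $\nabla\phi=\Phi c/2$, we get $\ip uc=1$.

Let $x^D$ maximize, over positive flows, the function
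\[
f(x)=\sum_e\ln x_e-\sum_{v\ne\snk}\ln x_v=\sum_e\ln\pi_e+\sum_{v\ne\snk}(|\out(v)|-1)\ln x_v .
\]
All terms on the right are nonpositive. On a superlevel set every $\pi_e$, and hence every $x_e$, is thus bounded away from zero, so a maximizer exists. At this point $\ip{\nabla f}u=\ip{\nabla f}{x^D}=D$ and $\nabla f=Dc$.

On light edges, $c_e\ge1/(4\Phi\sqrt{x_e})$ in the first case and $c_e\ge1/(2Dx_e)$ in the second. The last claim follows, because $\Phi\le\sum_{e\text{ light}}\sqrt{x_e}$ in the first case and there are at least $D$ light edges in the second. Since $c_e\le1$ and $\Phi\le D$, light edges also satisfy $x_e\ge1/(16D^2)$. Any other edge either carries more flow than a light edge with the same tail, or carries all the flow through its tail. Induction in topological order extends the bound to all edges.
\end{proof}

\begin{lemma}\label{lem:tree}
One can efficiently find an in-tree $S$ with $\sum_{e\notin S}\sqrt{u_e}\le4\Phi$ for every flow $u$.
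\end{lemma}
\begin{proof}
Take $x=x^\Phi$, and let $S$ be any in-tree such that $\pi_e\le9/16$ for all $e\notin S$. These edges satisfy $1/\sqrt{x_e}\le4\Phi c_e$, so
\[
\sum_{e\notin S}\sqrt{u_e}\le\sum_{e\notin S}\frac{u_e+x_e}{2\sqrt{x_e}}\le2\Phi\ip{u+x}c=4\Phi .
\]
To find such a tree, compute each $\pi_e$ with error below $1/16$ and keep the largest at each vertex.

It remains to check that this accuracy can be reached efficiently. At any positive flow $x$ and for any difference $z$ of two flows, the inequality $z_v^2\le x_v\sum_{e\in\out(v)}z_e^2/x_e$ gives
\[
-z^\top\nabla^2\phi(x)\,z\ge\frac14\sum_e\frac{(1-\sqrt{\pi_e})z_e^2}{x_e^{3/2}}\ge\frac1{16}\sum_{e\text{ light}}z_e^2\ge\frac{\|z\|_2^2}{16|E|^2}.
\]
The last step holds because the other edges form a forest, so flow conservation gives $|z_e|\le\sum_{f\text{ light}}|z_f|$ for every $e$. Thus $\phi$ is strongly concave with inverse-polynomial modulus. The ellipsoid method computes $x^\Phi$ to any inverse-polynomial accuracy, which suffices because $x^\Phi_e\ge1/(16D^2)$.
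\end{proof}

\subsection{Proof of Lemma~\ref{lem:graph}}

We recall the construction of \cite{maiti}, stated for an arbitrary spanning tree $S$. Let $\ell=1+\log|V|$. Remove a centroid of $S$ and recurse on the remaining components. Let $V_c$ be the component in which $c$ is chosen as centroid. Sizes at least halve, so each vertex lies in at most $\ell$ of the sets $V_c$. For any vertices $u,v$, exactly one vertex $c$ on the tree path between them has $u,v\in V_c$, namely the first one removed.

The graph $G^S$ has three copies $v^\flat,v^\natural,v^\sharp$ of each vertex, and the following edges:
\begin{itemize}
\item $(v^\flat,c^\natural)$, if $v\in V_c$ and the possibly empty tree path from $v$ to $c$ is directed;
\item $(c^\natural,v^\sharp)$, if $v\in V_c$ and the possibly empty tree path from $c$ to $v$ is directed;
\item $(u^\sharp,v^\flat)$, for each $(u,v)\in E\setminus S$.
\end{itemize}
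Each edge stands for the subpath named in its definition. Keep only what lies on a path from $\src^\flat$ to $\snk^\sharp$. A cycle would use an edge of the third kind and give a closed walk in $G$, so $G^S$ is acyclic.

A path of $G$ with $r$ edges outside $S$ has $r+1$ possibly empty runs of tree edges. Each run has exactly one representation $u^\flat\to c^\natural\to v^\sharp$. Concatenation is therefore a bijection, and the corresponding path of $G^S$ has $3r+2$ edges.

A vertex $v^\flat$ is kept only if $v$ is $\src$ or the head of an edge outside $S$, and it has at most $\ell$ outgoing edges. The symmetric statement holds for $v^\sharp$. Hence $G^S$ has at most $(2\ell+1)(D+1)$ edges.

A flow of $G^S$ induces a flow $x$ of $G$. The edges leaving $v^\flat$ carry total flow $\ind[v=\src]+\sum_{e\notin S,\,e^+=v}x_e$, and similarly for the edges entering $v^\sharp$. Applying Cauchy--Schwarz at each of these vertices gives
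\begin{equation}\label{eq:psi}
\Psi(G^S)\le(1+2\sqrt\ell)\Big(1+\max_{x\in\co(\X)}\sum_{e\notin S}\sqrt{x_e}\Big).
\end{equation}

First apply the construction to $G$ with the tree of Lemma~\ref{lem:tree}. The result $G_1$ has $\tO(D)$ edges and $\Psi(G_1)=\tO(\Phi)$. Then apply it to $G_1$ with the tree of Lemma~\ref{lem:basic}, and call the result $G^\dagger$. This graph has $\tO(D)$ edges and paths of length at most $3\log|\X|+2$. By \eqref{eq:psi}, $\Psi(G^\dagger)=\tO(1+\Psi(G_1))=\tO(\Phi)$. \qed

\section{Lower Bound for Every DAG: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the following result of Fan et al.\ \cite{fan}. For any $\X\subseteq\{0,1\}^d$ and $T\ge\log|\X|$, under Assumption~\ref{ass}, every full-information algorithm has expected regret $\Omega(\sqrt{T\log|\X|/\log d})$ on some loss sequence. Playing a uniformly random probe turns our learner into such an algorithm. This gives the third term of $\mathcal C_k(G)$.

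For $k>D$, the third term dominates the others by Lemma~\ref{lem:basic}. So assume $k\le D$. We treat the first two terms together, taking $x$ and $c$ from Lemma~\ref{lem:flows}:
\[
\text{end-to-end feedback: }\ x=x^\Phi,\ \ \Gamma=2^k/\Phi^2;
\qquad
\text{semi-bandit feedback: }\ x=x^D,\ \ \Gamma=k/D .
\]
A semi-bandit lower bound also holds for end-to-end feedback. Put
\[
\Lambda=\ln(16|E|^2),\qquad C=256\Lambda,\qquad \epsilon=\frac1{3C^2\sqrt{C\Gamma T}},\qquad \omega_e=c_ex_e .
\]
We will force expected regret at least $C^{-7/2}\sqrt{T/\Gamma}$, which proves the theorem. Note that $\sum_e\omega_e=1$. In both cases $T\ge D^2$ gives $\Gamma T\ge k^2/2$, so $\epsilon\le1/(4k)$ and $C\Gamma T\ge1$.

\subsection{Losses on a Random Cut}

All source--sink paths have $c$-length $1$, so all paths from $\src$ to a vertex $v$ have the same $c$-length $\tau(v)$. Give edge $e$ the interval $J_e=[\tau(e^-),\tau(e^+))$, which has length $c_e$. The intervals along any path partition $[0,1)$.

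The adversary draws $\sigma\in\{\pm1\}^E$ uniformly. It maintains a set of \emph{live} edges, which initially consists of the light edges. In each round it draws $U$ uniformly from $[0,1)$. Each edge with $U\in J_e$ receives an independent loss in $\{\pm1\}$, with mean $-\epsilon\sigma_e$ if the edge is live and mean $0$ otherwise. All other edges receive loss $0$. Every path then has loss $\pm1$.

The next lemma limits what one round reveals about $\sigma$.

\begin{lemma}\label{lem:info}
For any $k$ probes there are numbers $\iota_e\in[0,1]$, depending only on the probes, with $\sum_e\omega_e\iota_e\le\Gamma$ and the following property. For every $\sigma$ and every set of live edges, the KL divergence between the laws of the feedback before and after flipping $\sigma_e$ is at most $9\epsilon^2\iota_e\ind[e\text{ is live}]$.
\end{lemma}
\begin{proof}
Set $\iota_e=0$ if $c_e=0$ or if no probe uses $e$. Flipping the sign of such an edge, or of an edge that is not live, has no effect. Below, $e$ ranges over probed edges with $c_e>0$.

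Under semi-bandit feedback, set $\iota_e=c_e$. Even if $U$ is revealed, the divergence is at most $c_e\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le9\epsilon^2c_e$. Since $\omega_e\le1/D$ and each probe has $c$-length $1$, we get $\sum_e\omega_e\iota_e\le k/D$.

Under end-to-end feedback, the learner sees a string $o\in\{\pm1\}^k$. Let $F_U$ be the set of probed edges whose intervals contain $U$, so that $|F_U|\le k$. Let $q_U$ be the law of $o$ given $U$ when all means are zero. It is uniform on $2^{|F_U|}$ strings. Define
\[
q=\int_0^1q_U\,dU,\qquad q^e=\int_{J_e}q_U\,dU,\qquad \iota_e=\sum_{o:\,q(o)>0}\frac{q^e(o)^2}{q(o)} .
\]
Since $q^e\le q$, we have $\iota_e\le c_e\le1$. The true law of the feedback is
\[
p_\sigma(o)=\int_0^1q_U(o)\prod_{f\in F_U\text{ live}}(1-\epsilon\sigma_fo_f)\,dU,
\]
where $o_f$ is the bit of any probe through $f$. Every $p_\sigma$ is at least $(1-\epsilon)^kq$, and flipping $\sigma_e$ changes it by at most $2\epsilon(1+\epsilon)^kq^e$. Bounding KL divergence by $\chi^2$ divergence and using $\epsilon\le1/(4k)$ gives the bound $9\epsilon^2\iota_e$.

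By Cauchy--Schwarz, $q^e(o)^2\le c_e\int_{J_e}q_U(o)^2\,dU$. Also $|F_U|\,q_U(o)\le1$. Hence
\begin{equation}\label{eq:bits}
\sum_e\frac{\iota_e}{c_e}\le\sum_{o:\,q(o)>0}\frac1{q(o)}\int_0^1|F_U|\,q_U(o)^2\,dU\le2^k .
\end{equation}
Finally, $\omega_ec_e=c_e^2x_e\le\Phi^{-2}$, so $\sum_e\omega_e\iota_e\le2^k/\Phi^2$.
\end{proof}

\subsection{A Comparator Spread over the Graph}

The adversary will retire edges that the learner studies closely. We therefore need a comparator that benefits from $\sigma$ without depending much on any small set of edges.

\begin{lemma}\label{lem:comp}
There is a flow $u$, depending only on $\sigma$, such that $u_e\le2x_e$ for every edge and $\E[\sigma_eu_e]\ge x_e/(8\Lambda)$ for every light edge.
\end{lemma}
\begin{proof}
Let $P$ be the Markov path of $x$. Put $\zeta^e=\E[Z\mid e\in P]$ and $R_e=\ip\sigma{\zeta^e}$. By Lemmas~\ref{lem:markov}(b) and~\ref{lem:flows}, $\|\zeta^e\|_2^2\le\ln(1/x_e)\le\Lambda$. By Hoeffding's inequality, the event $\mathcal B=\{\max_e|R_e|>2\Lambda\}$ has probability at most $2|E|\exp(-2\Lambda)\le\exp(-\Lambda)/8$. Define
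\[
u_e=x_e\Big(1+\frac{R_e\,\ind[\mathcal B^c]}{2\Lambda}\Big)\in[0,2x_e].
\]
For fixed $\sigma$, the vector $(x_eR_e)_e=\E[\ip\sigma ZP]$ is a linear combination of paths whose coefficients sum to zero. So $u$ is a nonnegative vector in the affine hull of $\X$, and hence a flow.

For a light edge, $\E[\sigma_eR_e]=\zeta^e_e=1-\pi_e\ge1/2$. By Cauchy--Schwarz, $\mathcal B$ contributes at most $(\Lambda\exp(-\Lambda)/8)^{1/2}\le1/4$ to this expectation. The claim follows.
\end{proof}

\subsection{Completing the Proof}

Let $\iota_{t,e}$ be the numbers from Lemma~\ref{lem:info} in round $t$. Let $\nu_{t,e}=\frac{c_e}k\sum_i\ind[e\in P_t^i]$, so that $\sum_e\nu_{t,e}=1$. The adversary permanently retires a live edge after the first round $t$ in which
\[
\sum_{s\le t}\iota_{s,e}>C\Gamma T\qquad\text{or}\qquad\sum_{s\le t}\nu_{s,e}>C\omega_eT .
\]
Each rule retires edges of total $\omega$-weight at most $1/C$. The set of live edges is a function of the learner's past probes.

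\paragraph{The learner.} Over the rounds in which $e$ is live, the sum of $\iota_{t,e}$ is at most $C\Gamma T+1\le2C\Gamma T$. By the chain rule, flipping $\sigma_e$ changes the law of the learner's history by at most $18\epsilon^2C\Gamma T=2/C^4$ in KL divergence. By Pinsker's inequality, the total variation distance is at most $1/C^2$.

Let $N_e$ be the sum of $\nu_{t,e}$ over the same rounds. Since $c_e\le16D^2\omega_e$, we have $0\le N_e\le C\omega_eT+c_e\le2C\omega_eT$. Pairing the two values of $\sigma_e$ gives $\E[\sigma_eN_e]\le\omega_eT/C$. The learner's expected loss is therefore
\[
-\epsilon\sum_e\E[\sigma_eN_e]\ge-\epsilon T/C .
\]

\paragraph{The comparator.} Let $T_e$ be the number of rounds in which $e$ is live. For a light edge, $T_e=T$ unless the edge is retired. The flow $u$ of Lemma~\ref{lem:comp} has $c_eu_e\le2\omega_e$, and the retired edges have weight at most $2/C$. Since $u$ depends only on $\sigma$, its expected loss is
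\[
-\epsilon\sum_{e\text{ light}}c_e\,\E[\sigma_eu_eT_e]
\le-\epsilon T\Big(\sum_{e\text{ light}}\frac{\omega_e}{8\Lambda}-\frac4C\Big)
\le-\epsilon T\Big(\frac1{32\Lambda}-\frac4C\Big)=-\frac{4\epsilon T}C .
\]
The best path in hindsight does at least as well as $u$. The expected regret is thus at least $3\epsilon T/C=C^{-7/2}\sqrt{T/\Gamma}$. \qed

\paragraph{Remark.} On the hypercube, the exponential term needs neither adaptivity nor logarithmic factors. Take the chain of $d$ binary choices, with $c_e=1/d$ on its $2d$ branching edges, and keep these edges live throughout. Given $\sigma$, the losses are then i.i.d. Let $T\ge d^2$ and $\epsilon=d/(6\sqrt{2^kT})\le1/(4k)$. By \eqref{eq:bits}, flipping one sign causes a KL divergence of at most $1/8$, on average over $\sigma$ and these edges. Since $N_e\le T/d$, the learner's expected loss is at least $-\epsilon T/4$. The path that takes the larger sign at each choice has expected loss $-\epsilon T/2$. The expected regret is therefore at least $d\sqrt{2^{-k}T}/24$.

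\section{General Combinatorial Sets: Proof of Proposition~\ref{prop:sep}}\label{app:sep}

\paragraph{The set.} A uniformly random map $\{0,1\}^n\to\{1,\dots,2k^2\}$ is injective on a given set of at most $k$ points with probability at least $3/4$. Take $8kn$ independent maps $H_a$. By Hoeffding's inequality, fewer than half of them are injective on the set with probability at most $\exp(-kn)$. There are at most $2^{kn}$ nonempty sets of this size. We can therefore fix the maps so that at least half are injective on each such set.

Encode $z\in\{0,1\}^n$ by its own bits, followed by the one-hot encodings of all values $H_a(z)$. These vectors form $\X$, and $d=n+16k^3n$.

\paragraph{The losses.} Set
\[
s=\lceil\log(16T)\rceil,\qquad \nu=\big(8s^2\ln(64k^2sT)\big)^{-1/2},\qquad \epsilon=\frac{\nu}{4\sqrt{kT}},
\]
and draw $\sigma\in\{\pm1\}^n$ uniformly. In each round, draw independent uniform indices $a_1,\dots,a_s$ and independent $N(0,\nu^2)$ variables $g_l(b)$ for $l\le s$ and $b\le2k^2$. The loss of $z$ is
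\[
\epsilon\ip\sigma z+\sum_{l=1}^sg_l\big(H_{a_l}(z)\big),
\]
which is linear in the encoding. If some $|g_l(b)|$ exceeds $1/(2s)$, use the zero loss in that round instead. Assumption~\ref{ass} holds because $\epsilon n\le1/2$. The probability that any round is zeroed is at most $1/16$. By symmetry, the mean loss of $z$ is $\rho\epsilon\ip\sigma z$ for some constant $\rho\ge15/16$.

\paragraph{The regret.} Consider an auxiliary game in which no round is zeroed. In this game the feedback is replaced by zeros whenever none of the $s$ chosen maps is injective on the set of distinct probes. This happens with probability at most $2^{-s}$ per round. The two games can therefore be coupled to agree with probability at least $7/8$.

Given the indices, any other round of the auxiliary game gives Gaussian feedback on the distinct probes, with covariance at least $\nu^2I$. Flipping $\sigma_i$ moves each of the at most $k$ means by at most $2\epsilon$. The total KL divergence is thus at most $2kT\epsilon^2/\nu^2=1/8$.

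By Pinsker's inequality, each probe differs in bit $i$ from the minimizer of $\ip\sigma z$ with probability at least $3/8$ in the auxiliary game. In the real game this probability is at least $1/4$. The expected regret is at least $\rho\epsilon nT/4\ge\nu n\sqrt{T/k}/20$, and some fixed $\sigma$ attains this bound. \qed

\end{document}
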